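# Dimension-Free Convergence Rates for Lifted Decision Rules under Independent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Georghiou, Wiesemann and Kuhn showed that lifting the uncertain parameters of a stochastic program can only tighten the primal and dual linear decision rule bounds. Their theorem does not say by how much. We give rates for multistage linear programs with fixed recourse whose data are affine in $k$ independent bounded random vectors of fixed dimension. For each fixed level $d$, we construct a lifting of dimension $O(k^{2d})$ whose bounding problems are semidefinite programs of polynomial size. The additive error is $O(d^{-1}\log^4 d)$, with a universal constant, times an explicit scale that depends on the data and on the norms of a comparison policy. This holds for the primal bound under complete recourse and for the dual bound if the feasible set is bounded. If bounds on an optimal primal-dual pair are known, two equivalent formulations enclose the optimal value at the same rate. For liftings that are not tailored to the instance, we prove that the exponent of $k$ needed for a given accuracy is optimal up to logarithmic factors, that neither structural assumption can be dropped, and that linear or second-order cone reformulations of polynomial size cannot offer such a guarantee.

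## 1 Introduction

In a multistage stochastic program the data are revealed gradually, and each decision is a function of the observations made so far. Optimizing over all such functions is #P-hard even for two stages [7]. Restricting them to be affine yields a tractable upper bound [2], and the same restriction in the dual problem yields a lower bound [18]. These bounds can be far apart.

Georghiou, Wiesemann and Kuhn [10] proposed to apply a nonlinear lifting to the uncertain parameters and to use linear rules in the lifted space. Their main theorem [10, Theorem 3.8] places the lifted bounds $\mathcal{LLB}$ and $\mathcal{LUB}$ of a stochastic program $\mathcal{SP}$ between the linear ones:

$$\inf\mathcal{LB}\le\inf\mathcal{LLB}\le\inf\mathcal{SP}\le\inf\mathcal{LUB}\le\inf\mathcal{UB}.\tag{1}$$

They also constructed liftings that lead to linear and second-order cone programs. Thomä, Schiffer and Wiesemann [24] tightened the underlying outer approximations, and Bodur and Luedtke [4] restricted only a subset of the decisions. Polynomial rules with sum-of-squares certificates are due to Bertsimas, Iancu and Parrilo [3] and, in primal-dual form, to Bampou and Kuhn [1]. The quality of these approximations is assessed after they have been solved. We know of no earlier convergence rate for tractable primal and dual decision rule bounds that is uniform in the numbers of parameters and stages.

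This paper supplies such a rate, and thus a quantitative version of (1). We assume fixed recourse and data that are affine in $k$ independent bounded blocks of fixed dimension $p$. We use a piecewise multilinear variant of the hierarchy in [1], and we obtain three groups of results.

1. Under complete recourse, the level-$d$ primal problem matches the cost of any feasible policy up to $O(d^{-1}\log^4d)$ times an explicit scale. Its solutions are exactly feasible. The analogous statement holds for the dual problem if the feasible set is bounded (Theorems 5.2 and 5.3).

2. If bounds on an optimal primal-dual pair are known, we obtain a two-sided estimate (Theorem 5.4). A gap of $\varepsilon$ times the scale requires only the level $O(\varepsilon^{-1}\log^4(1/\varepsilon))$, whatever the distribution and the numbers of blocks, stages, decisions and constraints. For fixed $\varepsilon$ and $p$, both bounds are semidefinite programs of polynomial size, and no sampling is involved.

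3. We prove three limitations of liftings that are chosen independently of the instance (Section 6). Accuracy $\varepsilon$ requires dimension $k^{\Omega(1/\varepsilon)}$ as $k\to\infty$. Without the assumptions in item 1, a small constant error requires dimension $\exp(\Omega(\sqrt k))$. Finally, linear and second-order cone reformulations of polynomial size can overestimate the optimal value by a factor $\Omega(\sqrt k/\log k)$, even under complete recourse.

The guarantees are additive and their constants are large. They concern the scaling of the method, and we make no claim about its practical speed.

Other methods scale differently. Barycentric scenario trees [9, 17] give deterministic bounds but grow exponentially with the horizon. Leclère's iteration bound for stochastic dual dynamic programming [20] is polynomial in the horizon but exponential in the state dimension, and the approximation scheme of [13] needs a scalar state. Zhang and Jaillet [25] reach a fixed accuracy per stage with a number of oracle calls that is linear in the horizon, for penalized problems and without any independence assumption. Their method is randomized and produces decisions along the observed path, whereas ours produces complete policies together with deterministic bounds.

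Our analysis smooths a policy by resampling a small fraction of its arguments. Smoothed functions are well known to have good low-degree approximations in mean square [15, 23]. Such approximations violate the constraints, however, and the main task is to repair them in a way that a small conic program can certify. The uniform sum-of-squares estimates of [12, 19] need degrees that grow with the dimension. Closer to our argument are the approximations by low-degree squares used in lower bounds for semidefinite formulations; see [21] and the recent papers [8, 16]. In particular, [8, Theorem 3.4] shows that a smoothed positive semidefinite function on the Boolean cube is close to a positive semidefinite polynomial of low degree. Like ours, its proof spends the noise in several steps to make the error exponentially small. We do not claim this principle as new. We prove the form needed here, in which the product measure is arbitrary, the approximating polynomial depends *linearly* on the function, and the error has its own sum-of-squares certificate.

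Section 2 states the problem and Section 3 defines the liftings. Section 4 proves the approximation result, from which Section 5 derives the rates. Section 6 contains the lower bounds, and Section 7 treats problems with soft constraints.

**Notation** We write $\|\cdot\|_q$ for $L^q$ norms of random variables and $|\cdot|_q$ for norms of vectors. For matrices, $|\cdot|_2$ is the Frobenius norm. The $i$th unit vector is $\mathrm e_i$, and $\log$ is the natural logarithm.

## 2 Primal and Dual Decision Rules

The uncertainty consists of blocks $\xi=(\xi_1,\dots,\xi_k)$, each revealed at one of the stages $1,\dots,T$. A stage may reveal any number of blocks. Let $\xi^t$ collect the blocks revealed up to stage $t$, and let $\mathbb E_t$ average over all other blocks.

Decision $j\in\{1,\dots,n\}$ belongs to stage $t_j$, and constraint $i\in\{1,\dots,m\}$ belongs to stage $\bar t_i$. Bounded measurable functions $x$ and $y$ are *adapted* if $x_j$ depends only on $\xi^{t_j}$ and $y_i$ only on $\xi^{\bar t_i}$. We study the problem

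$$\text{minimize }\ \mathbb E\big(c(\xi)^\top x(\xi)\big)\quad\text{subject to }\ x\text{ adapted},\quad Ax(\xi)\le b(\xi)\ \text{ a.s.}\tag{$\mathcal{MSP}$}$$

The following conditions are in force throughout.

**(M1)** The blocks are independent, and the support $\Xi_l$ of $\xi_l$ lies in $[-1,1]^p$.

**(M2)** The matrix $A$ is deterministic, with $A_{ij}=0$ if $t_j>\bar t_i$. Each $b_i$ is affine in $\xi^{\bar t_i}$, and each $c_j$ is affine in $\xi^{t_j}$.

With $(A^*y)_j:=\sum_iA_{ij}\mathbb E_{t_j}y_i$, the dual problem is

$$\text{maximize }\ -\mathbb E\big(b(\xi)^\top y(\xi)\big)\quad\text{subject to }\ y\text{ adapted},\quad y\ge0,\quad c+A^*y=0\ \text{ a.s.}\tag{$\mathcal{MDP}$}$$

Feasible pairs satisfy weak duality, because $\mathbb E(c^\top x)=-\mathbb E(y^\top Ax)\ge-\mathbb E(b^\top y)$. From now on, $\mathcal{UB}$ and $\mathcal{LB}$ denote the restrictions of $\mathcal{MSP}$ and $\mathcal{MDP}$ to affine rules. Thus $\mathcal{LB}$ is a maximization problem, whereas [10] states it in dualized form.

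A *lifting* is a continuous map of $\xi$ whose components are linearly independent on the support and span a space containing the affine functions. Up to normalization, these are axioms (A1)–(A4) of [10]. Lifted linear decision rules are the elements of this span.

We measure the variability of an affine function $f(\xi)=f_0+\sum_lf_l^\top\xi_l$ by

$$\sigma(f):=\Big(\sum_{l=1}^k|f_l|_1^2\Big)^{1/2}.$$

By (M1), the variance of $f$ is at most $\sigma(f)^2$.

## 3 Piecewise Multilinear Liftings

Fix an integer $d\ge1$. For each point $z$ of the grid $\{-1,-1+2/d,\dots,1\}^p$, define

$$\varphi_z(a):=\prod_{r=1}^p\max\{0,\,1-d|a_r-z_r|/2\},\qquad a\in[-1,1]^p.$$

These functions satisfy $\sum_z\varphi_z(a)=1$ and $\sum_zz\varphi_z(a)=a$. Let $Z_l$ contain the grid points with $\mathbb E\varphi_z(\xi_l)>0$; the remaining functions $\varphi_z$ vanish on $\Xi_l$. The lifting $L_d$ has the components

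$$\prod_{l\in S}\varphi_{z_l}(\xi_l),\qquad S\subseteq\{1,\dots,k\},\quad|S|\le2d,\quad z_l\in Z_l,$$

with linearly dependent ones deleted. Its dimension is at most

$$k_d:=\big(1+k(d+1)^p\big)^{2d}.$$

This construction extends the piecewise bilinear and trilinear liftings in [10, Section 7]. Unlike those, it multiplies parameters from different stages.

As in barycentric approximation [9, 17], we interpret the $\varphi_z$ as rounding probabilities. Given $\xi$, draw $\zeta_1,\dots,\zeta_k$ independently, with $\zeta_l=z$ having probability $\varphi_z(\xi_l)$. The pairs $(\xi_l,\zeta_l)$ are independent, so $\zeta$ has a product distribution on the finite set $Z:=Z_1\times\dots\times Z_k$. Adaptedness, $\mathbb E_t$ and $A^*$ are defined for functions on $Z$ as before.

The interpolation operator $\mathcal If:=\mathbb E(f(\zeta)\mid\xi)$ preserves nonnegativity and adaptedness, and it reproduces affine functions. By independence, it commutes with every $\mathbb E_t$.

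Let $\mathcal P_a$ be the span of the functions on $Z$ that depend on at most $a$ blocks. Then $\mathcal P_a\cdot\mathcal P_{a'}\subseteq\mathcal P_{a+a'}$, and $\mathcal I\mathcal P_{2d}$ is the span of $L_d$. Let $\mathcal S_d\subseteq\mathcal P_{2d}$ be the cone of sums of squares of elements of $\mathcal P_d$. Our bounding problems are

$$\begin{array}{ll}\text{minimize}&\mathbb E\big(c(\xi)^\top x(\zeta)\big)\\ \text{subject to}&x\in\mathcal P_{2d}^n\text{ adapted},\quad b-Ax\in\mathcal S_d^m,\end{array}\tag{$\mathcal{UB}_d$}$$

$$\begin{array}{ll}\text{maximize}&-\mathbb E\big(b(\xi)^\top y(\zeta)\big)\\ \text{subject to}&y\in\mathcal S_d^m\text{ adapted},\quad c+A^*y=0.\end{array}\tag{$\mathcal{LB}_d$}$$

In the constraints, $b$ and $c$ are read as functions on $Z$.

**Proposition 3.1** *The bounding problems have the following properties.*

*(i) Interpolation maps feasible points of $\mathcal{UB}_d$ and $\mathcal{LB}_d$ to feasible points of $\mathcal{MSP}$ and $\mathcal{MDP}$ with the same objective values. Hence $\sup\mathcal{LB}_d\le\inf\mathcal{MSP}\le\inf\mathcal{UB}_d$.*

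*(ii) Both are semidefinite programs of size polynomial in $m$, $n$ and $k_d$. They depend on the distribution only through the moments $\mathbb E\varphi_z(\xi_l)$ and $\mathbb E(\xi_l\varphi_z(\xi_l))$.*

*(iii) If $\operatorname{conv}\Xi_l=[-1,1]^p$ for all $l$, then $\sup\mathcal{LB}\le\sup\mathcal{LB}_d$ and $\inf\mathcal{UB}_d\le\inf\mathcal{UB}$.*

**Proof** Statement (i) follows from the properties of $\mathcal I$ and weak duality.

For (ii), choose an orthonormal basis of each $L^2(Z_l)$ that contains the constant $1$. The products with at most $a$ nonconstant factors form a basis of $\mathcal P_a$, in which every $\mathbb E_t$ is diagonal. If $\psi$ lists this basis for $a=d$, then $\mathcal S_d=\{\psi^\top Q\psi:Q\succeq0\}$. The constraints become linear equations between coefficients, and the expectations in the objective factorize over the blocks.

For (iii), an affine function that is nonnegative almost surely is nonnegative on the cube. It is therefore a nonnegative combination of $1$ and the functions $1\pm\xi_{l,r}$. On $Z$, each of these is the square of an element of $\mathcal P_1$. Moreover, $\mathbb E\zeta=\mathbb E\xi$, so the equation $c+A^*y=0$ for an affine $y$ carries over to $Z$. Feasible affine rules thus remain feasible, with the same objective values. ∎

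## 4 Sums of Squares after Smoothing

All functions in this section are defined on $Z$. Let $E_l$ average over block $l$, and put $D_l:=I-E_l$. For a set $S$ of blocks, $E_S$ and $D_S$ denote the corresponding products. The operators

$$\Pi_r:=\sum_{|S|=r}D_SE_{S^c}$$

are mutually orthogonal projections that sum to $I$, and $P_a:=\sum_{r\le a}\Pi_r$ projects onto $\mathcal P_a$; see [23, Section 8.3]. For a sequence $\chi$, let $M_\chi:=\sum_r\chi(r)\Pi_r$. The *noise operator* is

$$N_\theta:=\sum_re^{-\theta r}\Pi_r=\prod_l\big(e^{-\theta}I+(1-e^{-\theta})E_l\big),\qquad\theta\ge0.$$

It averages a function over a random resampling of its arguments, and $N_\theta N_{\theta'}=N_{\theta+\theta'}$. All of these operators are self-adjoint and commute with each other and with $\mathbb E_t$. Fixing an argument preserves membership in $\mathcal P_d$. Hence $E_l$, $\mathbb E_t$ and $N_\theta$ map $\mathcal S_d$ into itself.

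The cost of repairing a function $f\in\mathcal P_{2d}$ is its *defect*

$$\operatorname{def}_d(f):=\inf\{\mathbb Ew:\ w\in\mathcal S_d,\ f+w\in\mathcal S_d\}.$$

The defect is subadditive and positively homogeneous, vanishes on $\mathcal S_d$, and does not increase under $N_\theta$. If $f$ depends only on $\zeta^t$, we may require the same of $w$, since $w$ can be replaced by $\mathbb E_tw$.

**Lemma 4.1** *If $q,q'\in\mathcal P_d$, then $qq'=w^+-w^-$ for some $w^\pm\in\mathcal S_d$ with $\mathbb E(w^++w^-)=\|q\|_2\|q'\|_2$. In particular, $\operatorname{def}_d(qq')\le\|q\|_2\|q'\|_2$ and $\operatorname{def}_d(q)\le\|q\|_2$.*

**Proof** The claim is trivial if a factor is zero. Otherwise, rescale the factors to have equal norms without changing their product, and take $w^\pm=(q\pm q')^2/4$. ∎

A low-degree truncation of a bounded function can take very large values. The next two lemmas show that a sufficiently gradual truncation remains under control when it multiplies a function of lower degree. We write $\Delta\chi(r):=\chi(r+1)-\chi(r)$.

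**Lemma 4.2** *Let $\chi:\mathbb Z\to\mathbb R$ be bounded, and let $q=\Pi_\alpha q$ and $h=\Pi_\beta h$. Then every $g$ satisfies*

$$\big|\mathbb E\big((M_\chi g)\,q\,h\big)\big|\le\|g\|_\infty\|q\|_2\|h\|_2\sum_{j=0}^{\alpha}\frac{(2\sqrt{\alpha\beta})^j}{j!}\,\sup_r|\Delta^j\chi(r)|.$$

**Proof** Consider first arbitrary functions $g,q,h$ of a single block, and let $K:=E+\rho D$ for $\rho\in\mathbb R$. Splitting each function into its mean and its centered part verifies that

$$\mathbb E\big((Kg)qh\big)=\mathbb E\big(g(Kq)(Kh)\big)+(1-\rho)\,\mathbb E\big((Eg+\rho g)(Dq)(Dh)\big).$$

We multiply these identities over all blocks. This is valid for product functions, and hence for all functions by trilinearity. Let $S$ be the set of blocks in which the second term is chosen. For $q=\Pi_\alpha q$, we have $\prod_{l\notin S}(E_l+\rho D_l)D_Sq=\rho^{\alpha-|S|}D_Sq$, and $D_Sq=0$ if $|S|>\alpha$. The same holds for $h$ and $\beta$. Therefore

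$$\sum_r\rho^r\,\mathbb E\big((\Pi_rg)qh\big)=\sum_{|S|\le\min\{\alpha,\beta\}}\ \sum_{S'\subseteq S}(1-\rho)^{|S|}\rho^{\alpha+\beta-2|S|+|S'|}\,\mathbb E\big((E_{S\setminus S'}g)(D_Sq)(D_Sh)\big).$$

Both sides are polynomials in $\rho$. Apply the linear functional $\rho^r\mapsto\chi(r)$, which sends $(1-\rho)^j\rho^r$ to $(-1)^j\Delta^j\chi(r)$. This gives

$$\big|\mathbb E\big((M_\chi g)qh\big)\big|\le\|g\|_\infty\sum_{j=0}^\alpha2^j\sup_r|\Delta^j\chi(r)|\sum_{|S|=j}\|D_Sq\|_2\|D_Sh\|_2.$$

Finally, $\sum_{|S|=j}\|D_Sq\|_2^2=\binom\alpha j\|q\|_2^2\le\alpha^j\|q\|_2^2/j!$, and likewise for $h$. The Cauchy–Schwarz inequality completes the proof. ∎

For an integer $a\ge1$, put $H_a:=\sum_{j=1}^a1/j$ and $\ell_a:=70aH_a^2$.

**Lemma 4.3** *There is $\chi:\mathbb Z\to[0,1]$ with $\chi(r)=1$ for $r\le2a$ and $\chi(r)=0$ for $r>\ell_a-a$ such that*

$$\|q\,M_\chi g\|_2\le\ell_a\|q\|_2\|g\|_\infty\qquad\text{for all }q\in\mathcal P_a\text{ and all }g.$$

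**Proof** We use the classical construction of cutoffs by repeated averaging [14, Section 1.3]. Let $W:=67aH_a$, and let $U_1,\dots,U_a$ be independent, with $U_j$ uniform on $\{0,\dots,\lceil W/j\rceil-1\}$. Define

$$\chi(r):=\mathbb P(r\le2a+U_1+\dots+U_a).$$

Since $2a+WH_a\le\ell_a-a$, this sequence takes the required values. It is the convolution of a step function with the laws of the $U_j$, and the first difference of the law of $U_j$ has $\ell^1$ norm at most $2j/W$. Placing one difference on each of the first $j$ laws yields

$$\sup_r|\Delta^j\chi(r)|\le j!\,(2/W)^j,\qquad0\le j\le a.$$

For $\alpha\le a$ and $\beta\le\ell_a$, we have $4\sqrt{\alpha\beta}/W\le4\sqrt{70}/67<1/2$. The sum in Lemma 4.2 is therefore at most $2$.

The product $qM_\chi g$ lies in $\mathcal P_{\lfloor\ell_a\rfloor}$, so its norm is attained by testing against a unit vector $h$ of that space. Decomposing $q$ and $h$ by degree gives

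$$\|qM_\chi g\|_2\le2\|g\|_\infty\sum_{\alpha\le a}\|\Pi_\alpha q\|_2\sum_{\beta\le\ell_a}\|\Pi_\beta h\|_2\le2\sqrt{(a+1)(\ell_a+1)}\,\|g\|_\infty\|q\|_2.$$

The last constant is at most $\ell_a$. ∎

**Lemma 4.4** *If $\theta>0$ and $d\ge\ell_a$, then every $g$ satisfies*

$$\operatorname{def}_d\big(P_dN_\theta[(N_\theta g)^2]\big)\le2\ell_ae^{-\theta a}\|g\|_\infty^2.$$

**Proof** Assume $\|g\|_\infty=1$. Put $h:=N_\theta g$, $q:=P_ah$ and $q':=M_\chi h$, with $\chi$ from Lemma 4.3. Then

$$\|h\|_\infty\le1,\qquad\|q\|_2\le1,\qquad\|q'-q\|_2\le\|h-q\|_2\le e^{-\theta a}.$$

We apply $P_dN_\theta$ to each term of the identity

$$h^2=q^2+q(q'-q)+q(h-q')+h(h-q).$$

The first two terms lie in $\mathcal P_d$, so $P_d$ has no effect on them. The first contributes no defect. The second contributes at most $e^{-\theta a}$ by Lemma 4.1.

The function $h-q'$ is orthogonal to $\mathcal P_{2a}$, so the third term is orthogonal to $\mathcal P_a$. By Lemma 4.3, its $L^2$ norm is at most $1+\ell_a$. Its image under $P_dN_\theta$ thus has norm at most $(1+\ell_a)e^{-\theta a}$. The image of the fourth term has norm at most $e^{-\theta a}$.

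By Lemma 4.1, the total defect is at most $(3+\ell_a)e^{-\theta a}\le2\ell_ae^{-\theta a}$. ∎

We now remove such squares repeatedly from an arbitrary nonnegative function.

**Proposition 4.5** *There is a universal constant $C\ge4$ with the following property. If $\tau,\delta\in(0,1/2]$ and*

$$d\ge\frac C\tau\log^4\frac1{\tau\delta},\tag{2}$$

*then $\operatorname{def}_d(P_dN_{\tau/2}f)\le\delta\|f\|_4$ for every $f\ge0$.*

**Proof** Assume $\|f\|_4=1$, and set

$$\Lambda:=3/\delta,\qquad J:=\lceil\log_2\Lambda\rceil,\qquad\theta:=\frac{\tau}{2(J+1)}.$$

The truncation $f_0:=\min\{f,\Lambda\}$ satisfies $\|f-f_0\|_2^2\le\mathbb E(f^2\mathbf 1_{f>\Lambda})\le\Lambda^{-2}$. Define recursively

$$h_j:=N_\theta\sqrt{f_j},\qquad f_{j+1}:=N_\theta f_j-h_j^2.$$

At each point, $f_{j+1}$ is the variance of a random variable with values in $[0,\|f_j\|_\infty^{1/2}]$. Hence $0\le f_j\le\Lambda4^{-j}$ for all $j$. Unrolling the recursion gives

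$$N_{\tau/2}f_0=\sum_{j=0}^{J-1}N_{(J-1-j)\theta}\,N_\theta(h_j^2)+N_\theta f_J.$$

Whenever $d\ge\ell_a$, Lemmas 4.1 and 4.4 imply

$$\operatorname{def}_d(P_dN_{\tau/2}f)\le\frac1\Lambda+\Lambda4^{-J}+\frac83\Lambda\ell_ae^{-\theta a}.$$

The first two terms are at most $\delta/3$ each. The same holds for the third if $\ell_ae^{-\theta a}\le\delta^2/24$.

Let $\lambda:=\log(1/(\tau\delta))$, so that $1/\theta=O(\lambda/\tau)$. Take $a:=\lceil C_1\lambda/\theta\rceil$ with $C_1\ge1$. Then $e^{-\theta a}\le(\tau\delta)^{C_1}$ and $\ell_a\le70a^3=O(C_1^3(\tau\delta)^{-9})$. Since $\tau\delta\le1/4$, a sufficiently large universal $C_1$ gives the required inequality. For this choice, $a=O(\lambda^2/\tau)$ and $H_a=O(\lambda)$. Thus $\ell_a=O(\lambda^4/\tau)$, and (2) ensures $d\ge\ell_a$ if $C$ is large enough. ∎

## 5 Convergence Rates

Throughout this section, $\tau,\delta\in(0,1/2]$ and $d$ satisfy (2). For all sufficiently large $d$, one may take $\tau=\delta=O(d^{-1}\log^4d)$.

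For a bounded function $g$ of $\xi$, define

$$\tilde g:=\mathbb E(g(\xi)\mid\zeta),\qquad\Phi g:=P_dN_{\tau/2}\,\tilde g.$$

The operator $\Phi$ is linear, preserves adaptedness and commutes with every $\mathbb E_t$. Applied componentwise, it therefore commutes with $A$ and $A^*$.

**Lemma 5.1** *Let $g$ be bounded and $f$ affine.*

*(i) If $g\ge0$, then $\operatorname{def}_d(\Phi g)\le\delta\|g\|_4$.*

*(ii) As a function on $Z$, $f-\Phi f$ lies in $\mathcal P_1$ and has $L^2$ norm at most $\tau\sigma(f)$.*

*(iii) We have $\big|\mathbb E\big(f(\xi)\,\Phi g(\zeta)\big)-\mathbb E\big(f(\xi)g(\xi)\big)\big|\le\tau\sigma(f)\|g\|_2$.*

**Proof** Statement (i) follows from Proposition 4.5 and $\|\tilde g\|_4\le\|g\|_4$.

The difference $f(\zeta)-f(\xi)$ is a sum of independent centered terms bounded by $(2/d)|f_l|_1$. As $d\ge4/\tau$, its $L^2$ norm is at most $\tau\sigma(f)/2$. The same bound holds for its two orthogonal parts $f(\zeta)-\tilde f(\zeta)$ and $\tilde f(\zeta)-f(\xi)$. Independence gives $\tilde f\in\mathcal P_1$, and so

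$$\|\tilde f-\Phi f\|_2=(1-e^{-\tau/2})\|\tilde f-\mathbb E\tilde f\|_2\le\tau\sigma(f)/2.$$

This proves (ii) and shows that $\|f(\xi)-\Phi f(\zeta)\|_2\le\tau\sigma(f)$. Since $P_dN_{\tau/2}$ is self-adjoint, $\mathbb E(f(\xi)\,\Phi g(\zeta))=\mathbb E(\Phi f(\zeta)\,g(\xi))$. The Cauchy–Schwarz inequality now gives (iii). ∎

### 5.1 The Primal Bound

To repair a primal rule, we use a recourse direction for each constraint.

**(P)** For each $i$ there are $v^i\in\mathbb R^n$ and $\mu_i\ge0$ such that $Av^i\le-\mathrm e_i$, $v^i_j=0$ whenever $t_j<\bar t_i$, and $c(\xi)^\top v^i\le\mu_i$ almost surely.

Complete recourse means that the constraints of each stage can be met by the decisions of that stage for every right-hand side. In that case the $v^i$ can be constructed stage by stage, so (P) holds.

**Theorem 5.2** *Assume (M1), (M2), (P) and (2). If $x$ is feasible in $\mathcal{MSP}$ with slack $s:=b-Ax$, then*

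$$\inf\mathcal{UB}_d\le\mathbb E(c^\top x)+\tau\Big(\sum_i\mu_i\sigma(b_i)+\sum_j\sigma(c_j)\|x_j\|_2\Big)+\delta\sum_i\mu_i\|s_i\|_4.$$

**Proof** The slack of $\Phi x$ on $Z$ is $s':=b-A\Phi x=(b-\Phi b)+\Phi s$. Fix $\eta>0$. By Lemmas 4.1 and 5.1, there are $w_i\in\mathcal S_d$, depending only on $\zeta^{\bar t_i}$, such that

$$s_i'+w_i\in\mathcal S_d,\qquad\mathbb Ew_i\le\tau\sigma(b_i)+\delta\|s_i\|_4+\eta.$$

The rule $x':=\Phi x+\sum_iw_iv^i$ is adapted and lies in $\mathcal P_{2d}^n$. Its slack is

$$b-Ax'=(s'+w)+\sum_iw_i(-Av^i-\mathrm e_i).$$

This belongs to $\mathcal S_d^m$ because $-Av^i-\mathrm e_i\ge0$. Hence $x'$ is feasible in $\mathcal{UB}_d$. By Lemma 5.1(iii) and $w\ge0$, its cost is at most

$$\mathbb E(c^\top x)+\tau\sum_j\sigma(c_j)\|x_j\|_2+\sum_i\mu_i\mathbb Ew_i.$$

Letting $\eta\to0$ proves the claim. ∎

### 5.2 The Dual Bound

The corresponding condition for the dual problem reads as follows.

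**(D)** For each $j$ there are $u^{j,+},u^{j,-}\in\mathbb R^m_+$ and $R_j\ge0$ such that $A^\top u^{j,\pm}=\pm\mathrm e_j$ and $b(\xi)^\top u^{j,\pm}\le R_j$ almost surely.

By Farkas' lemma, (D) holds exactly when $Ax\le0$ implies $x=0$, that is, when the polyhedra $\{x:Ax\le b\}$ are bounded. If the constraints include $|x_j|\le R_j$ for all $j$, it holds with these constants.

**Theorem 5.3** *Assume (M1), (M2), (D) and (2), and put $\lambda_i:=\|b_i\|_\infty+\sum_j|A_{ij}|R_j$. If $y$ is feasible in $\mathcal{MDP}$, then*

$$\sup\mathcal{LB}_d\ge-\mathbb E(b^\top y)-\tau\Big(\sum_i\sigma(b_i)\|y_i\|_2+\sum_jR_j\sigma(c_j)\Big)-\delta\sum_i\lambda_i\|y_i\|_4.$$

**Proof** Fix $\eta>0$. Lemma 5.1(i) provides an adapted $w\in\mathcal S_d^m$ with $y':=\Phi y+w\in\mathcal S_d^m$ and $\mathbb Ew_i\le\delta\|y_i\|_4+\eta$. The residual of $y'$ in the equality constraints is

$$r:=c+A^*y'=(c-\Phi c)+A^*w.$$

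By Lemmas 4.1 and 5.1(ii), we can write $r_j=r_j^+-r_j^-$ with $r_j^\pm\in\mathcal S_d$ and

$$\mathbb E(r_j^++r_j^-)\le\tau\sigma(c_j)+\sum_i|A_{ij}|\,\mathbb Ew_i.$$

After applying $\mathbb E_{t_j}$, we may assume that $r_j^\pm$ depend only on $\zeta^{t_j}$. Define the adapted correction

$$y_i'':=\mathbb E_{\bar t_i}\sum_j\big(u_i^{j,-}r_j^++u_i^{j,+}r_j^-\big)\in\mathcal S_d.$$

If $A_{ij}\ne0$, then $t_j\le\bar t_i$, and so $\mathbb E_{t_j}\mathbb E_{\bar t_i}=\mathbb E_{t_j}$. Together with $A^\top u^{j,\pm}=\pm\mathrm e_j$, this yields $A^*y''=-r$. Hence $y'+y''$ is feasible in $\mathcal{LB}_d$.

Since $b_i$ depends only on $\xi^{\bar t_i}$, the operator $\mathbb E_{\bar t_i}$ can be dropped when computing $\mathbb E(b_i(\xi)y_i''(\zeta))$. Lemma 5.1(iii) and (D) then give

$$\mathbb E\big(b(\xi)^\top(y'+y'')(\zeta)\big)\le\mathbb E(b^\top y)+\tau\sum_i\sigma(b_i)\|y_i\|_2+\sum_i\|b_i\|_\infty\mathbb Ew_i+\sum_jR_j\mathbb E(r_j^++r_j^-).$$

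Insert the bounds on the expectations and let $\eta\to0$. ∎

### 5.3 Two-Sided Bounds

Conditions (P) and (D) exclude each other, since (P) provides a nonzero recession direction. They can, however, be arranged in two different formulations of the same problem under the following assumption.

**(B)** $\mathcal{MSP}$ and $\mathcal{MDP}$ have feasible solutions $x^\star$ and $y^\star$ with equal objective values, and constants are known with $|x_j^\star|\le R_j$ and $y_i^\star\le\mu_i$ almost surely.

The *penalized formulation* adds a decision $w_i$ at stage $\bar t_i$ for each $i$. It minimizes $\mathbb E(c^\top x+\mu^\top w)$ subject to $Ax-w\le b$ and $w\ge0$. The *boxed formulation* adds the constraints $\pm x_j\le R_j$ at stage $t_j$ to $\mathcal{MSP}$. Let $V_d^+$ be the value of $\mathcal{UB}_d$ for the penalized formulation and $V_d^-$ the value of $\mathcal{LB}_d$ for the boxed one. With $\lambda_i$ as in Theorem 5.3, define

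$$\Gamma_1:=\sum_i\mu_i\sigma(b_i)+\sum_jR_j\sigma(c_j),\qquad\Gamma_2:=\sum_i\mu_i\lambda_i.$$

We can now state the quantitative version of (1).

**Theorem 5.4** *Assume (M1), (M2), (B) and (2). Then*

$$V_d^-\le\inf\mathcal{MSP}\le V_d^+\qquad\text{and}\qquad V_d^+-V_d^-\le2\tau\Gamma_1+2\delta\Gamma_2.$$

*In particular, for $\varepsilon\in(0,1/2]$, a level $d=O(\varepsilon^{-1}\log^4(1/\varepsilon))$ gives a gap of at most $\varepsilon(\Gamma_1+\Gamma_2)$. Both bounds are values of semidefinite programs of size polynomial in $m$, $n$ and $k_d$. If $\operatorname{conv}\Xi_l=[-1,1]^p$ for all $l$, then also $\sup\mathcal{LB}\le V_d^-$ and $V_d^+\le\inf\mathcal{UB}$.*

**Proof** Every feasible $(x,w)$ of the penalized formulation satisfies

$$\mathbb E(c^\top x+\mu^\top w)\ge\mathbb E\big(y^{\star\top}(w-Ax)\big)\ge-\mathbb E(b^\top y^\star)=\inf\mathcal{MSP},$$

and $(x^\star,0)$ attains this value. The boxed formulation has the same value because it admits $x^\star$. Proposition 3.1(i) therefore gives the enclosure.

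The penalized formulation satisfies (P). Indeed, a unit increase of $w_i$ costs $\mu_i$ and relaxes both constraints that contain $w_i$. At $(x^\star,0)$, the original constraints have slacks of at most $\lambda_i$, while the new ones have zero slacks and zero right-hand sides. The new cost coefficients are deterministic. Theorem 5.2 thus gives $V_d^+\le\inf\mathcal{MSP}+\tau\Gamma_1+\delta\Gamma_2$.

The boxed formulation satisfies (D). Theorem 5.3, applied to $y^\star$ extended by zeros, gives $V_d^-\ge\inf\mathcal{MSP}-\tau\Gamma_1-\delta\Gamma_2$.

Take $\tau=\delta=\varepsilon/2$ to obtain the stated level. Finally, feasible affine primal and dual rules extend by zeros to the penalized and boxed formulations, respectively. The remaining claims thus follow from Proposition 3.1(ii) and (iii). ∎

## 6 Limits of Instance-Independent Liftings

In this section there is a single stage, $p=1$, and $\xi$ is uniform on $\{-1,1\}^k$. For $u\in\{-1,1\}^k$, put $z_u(\xi):=u^\top\xi/\sqrt k$ and consider

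$$\text{minimize }\ \mathbb Ex\quad\text{subject to }\ x\ge z_u,\ \ x\ge-z_u,\tag{$\mathcal A_u$}$$

$$\text{minimize }\ -\mathbb E(z_ux)\quad\text{subject to }\ -1\le x\le1.\tag{$\mathcal B_u$}$$

Their optimal values are $v_k$ and $-v_k$, where $v_k:=\mathbb E|z_u|$. Since $\mathbb Ez_u^2=1$ and $\mathbb Ez_u^4\le3$, Hölder's inequality gives $1/\sqrt3\le v_k\le1$.

Problem $\mathcal A_u$ satisfies (P), and Theorem 5.2 bounds the error of $\mathcal{UB}_d$ by $2\tau+6\delta$ for all $k$ and $u$. Problem $\mathcal B_u$ satisfies (D). The substitutions $x=y_1-y_2$ and $x=y_1+y_2$ identify the dual of each problem with the other one, up to the sign of the objective. Theorems 6.1 and 6.2 below therefore apply to dual decision rules as well.

All results in this section concern one lifting that must serve every $u$. This restriction is essential, since a lifting that contains $|z_u|$ solves $\mathcal A_u$ exactly.

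We use an averaging device from communication complexity; see [22]. Write $\hat g(S):=\mathbb E(g\prod_{l\in S}\xi_l)$ and $|\hat g|_1:=\sum_S|\hat g(S)|$. Let $\circ$ be the componentwise product, and let $\mathbb E_u$ average over a uniform $u$. If

$$g(\xi)=\mathbb E_u\sum_ja_j(u)f_j(u\circ\xi),$$

then $\hat g(S)=\sum_j\hat a_j(S)\hat f_j(S)$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$|\hat g|_1\le\sum_j\|a_j\|_2\|f_j\|_2.\tag{3}$$

Note also that $z_u(u\circ\xi)=z(\xi):=\sum_l\xi_l/\sqrt k$.

### 6.1 The Dimension of the Lifting

**Theorem 6.1** *There is a universal $c_0>0$ such that the following holds for every integer $d\ge1$ and all $k\ge k_0(d)$. For every linear space $\mathcal V$ of functions on $\{-1,1\}^k$ with $\dim\mathcal V\le k^d$, there is $u$ such that every $x\in\mathcal V$ feasible in $\mathcal A_u$ satisfies $\mathbb Ex\ge v_k+c_0/d$.*

**Proof** Suppose that each $\mathcal A_u$ has a feasible $x_u\in\mathcal V$ with $\mathbb Ex_u\le v_k+\varepsilon$, where $\varepsilon\le1$. Put $k':=\dim\mathcal V$ and $d':=3d+1$. All $o(1)$ terms below refer to $k\to\infty$ for fixed $d$ and are uniform in $\mathcal V$.

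By Auerbach's lemma, $(\mathcal V,\|\cdot\|_1)$ has a basis of unit vectors $f_j$ whose coordinate functionals have norm one. Thus $x_u=\sum_ja_j(u)f_j$ with $|a_j(u)|\le2$. The event $\Omega:=\{\sum_j|f_j|\le k'k\}$ has probability at least $1-1/k$, and $\|f_j\mathbf 1_\Omega\|_2^2\le k'k$. Define

$$g(\xi):=\mathbb E_u\big[(x_u\mathbf 1_\Omega)(u\circ\xi)\big]\big/\,\mathbb P(\Omega).$$

For fixed $\xi$, the vector $u\circ\xi$ is uniform. Together with (3), this gives for $k\ge2$

$$g\ge|z|,\qquad\mathbb E(g-|z|)\le\varepsilon+4/k,\qquad|\hat g|_1\le4k^{d'/2}.$$

Averaging over permutations of the coordinates preserves these properties, so we may assume that $g$ is symmetric.

We first bound the low-degree part of $g$. Let $g_1:=\sum_r2^{-r}\Pi_rg=N_{\log2}\,g\ge0$. By symmetry,

$$\|g_1-P_{d'}g_1\|_2\le|\hat g|_1\max_{d'<r\le k}2^{-r}\binom kr^{-1/2}=o(1).$$

Here we use $\binom kr\ge\binom k{d'+1}$ for $r\le k/2$, and the factor $2^{-r}$ for $r>k/2$. Hence $\|P_{d'}g_1\|_1\le3$ for large $k$. Polynomials of degree at most $d'$ on the cube satisfy $\|\cdot\|_2\le e^{d'}\|\cdot\|_1$ [23, Theorem 9.22]. Consequently, $\|P_{d'}g\|_2\le3(2e)^{d'}$.

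Next we test against $\psi:=\cos(\omega z)$, where $\omega>0$ depends only on $d$. Put $\alpha:=\omega/\sqrt k$. Expanding $e^{\mathrm i\omega z}=\prod_l(\cos\alpha+\mathrm i\xi_l\sin\alpha)$ shows that $|\hat\psi(S)|\le|\sin\alpha|^{|S|}|\cos\alpha|^{k-|S|}$. It follows that

$$\|P_{d'}\psi\|_2^2\le\sum_S2^{d'-|S|}\hat\psi(S)^2\le2^{d'}\big(1-\tfrac12\sin^2\alpha\big)^k=2^{d'}e^{-\omega^2/2}+o(1).$$

The degrees above $d'$ contribute at most $|\hat g|_1\alpha^{d'+1}=o(1)$ to $\mathbb E(g\psi)$. Since $2\sqrt2e<8$, we obtain

$$|\mathbb E(g\psi)|\le3\cdot8^{d'}e^{-\omega^2/4}+o(1).$$

By the central limit theorem and uniform integrability, $\mathbb E(|z|\psi)$ converges to

$$\sqrt{2/\pi}\int_0^\infty se^{-s^2/2}\cos(\omega s)\,\mathrm ds.$$

Two integrations by parts and the Riemann–Lebesgue lemma show that this quantity is asymptotic to $-\sqrt{2/\pi}\,\omega^{-2}$ as $\omega\to\infty$. Its modulus thus exceeds $1/(2\omega^2)$ for all large $\omega$.

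Choose $\omega^2:=C_2d'$, with a universal $C_2\ge1$ so large that this holds and that $3\cdot8^{d'}e^{-\omega^2/4}\le1/(4\omega^2)$. Since $g\ge|z|$ and $|\psi|\le1$,

$$\varepsilon+\frac4k\ge\big|\mathbb E\big((g-|z|)\psi\big)\big|\ge\frac1{4C_2d'}-o(1).$$

As $d'\le4d$, this is impossible for $\varepsilon=1/(20C_2d)$ and large $k$. ∎

For fixed small $\varepsilon$ and $k\to\infty$, the smallest lifting that solves all problems $\mathcal A_u$ to accuracy $\varepsilon$ therefore has dimension between $k^{\Omega(1/\varepsilon)}$ and $k^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$. In particular, the dimension-free rates of Section 5 are optimal up to the factor $\log^4d$.

### 6.2 The Role of Conditions (P) and (D)

**Theorem 6.2** *For every linear space $\mathcal V$ of functions on $\{-1,1\}^k$ with dimension $k'\ge2$, there is $u$ such that every $x\in\mathcal V$ feasible in $\mathcal B_u$ satisfies*

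$$\mathbb E(z_ux)\le3\big\lceil\tfrac12\log_2k'\big\rceil\big/\sqrt k.$$

**Proof** Let $x_u$ be a best feasible element of $\mathcal V$. In an orthonormal basis, $x_u=\sum_ja_j(u)f_j$ with $\sum_ja_j(u)^2\le1$. The function $g(\xi):=\mathbb E_ux_u(u\circ\xi)$ satisfies $|g|\le1$, and (3) gives $|\hat g|_1\le\sqrt{k'}$.

Consider $G(\rho):=\sum_S\hat g(S)\rho^{|S|}$. For $|\rho|\le1$, this is the mean of $g$ under independent signs with mean $\rho$, so $|G(\rho)|\le1$. Truncate $G$ at degree $r:=\lceil\frac12\log_2k'\rceil$. On $[-\frac12,\frac12]$, the error is at most $\sqrt{k'}\,2^{-r-1}\le\frac12$, so the truncated polynomial is bounded by $\frac32$ there. Bernstein's inequality for polynomials yields $|G'(0)|\le3r$. The claim follows from

$$\mathbb E_u\mathbb E(z_ux_u)=\mathbb E(zg)=G'(0)/\sqrt k.\qquad∎$$

Thus the primal bound without (P), and the dual bound without (D), can require dimension $\exp(\Omega(\sqrt k))$ to reach an error below $1/2$. This remains true if the lifted problems are solved exactly, and it explains why Theorem 5.4 uses two formulations.

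### 6.3 Linear and Second-Order Cone Reformulations

Let $L$ be a lifting whose image lies in $\{\xi':\exists\eta\text{ with }W\xi'+V\eta-h\in\mathcal K\}$. The reformulation $\mathcal{LUB}^*$ of [10, Theorem 2.1 and Corollary 2.2] requires each slack to have the form

$$s(\xi)=\lambda^\top WL(\xi),\qquad\lambda\in\mathcal K_\star,\quad\lambda^\top V=0,\quad\lambda^\top h\ge0,\tag{4}$$

where $\mathcal K_\star$ is the dual cone. The next proof combines the factorization viewpoint of [11] with a truncation argument in the spirit of [5].

**Theorem 6.3** *Let $L$, $W$, $V$, $h$ and $\mathcal K$ be independent of $u$, and let $\mathcal K$ be a product of $J\ge1$ half-lines and second-order cones of arbitrary dimensions. Then, for some $u$, the reformulation of $\mathcal A_u$ satisfies*

$$\inf\mathcal{LUB}^*\ge\frac{\sqrt k}{4e\log\big(2(J+1)^2\big)}.$$

**Proof** Suppose that every $u$ admits a rule $x_u$ with $\mathbb Ex_u\le U$ whose slacks $x_u\pm z_u$ have the form (4). Choose $\eta(\xi)$ with $WL(\xi)+V\eta(\xi)-h\in\mathcal K$. Each slack equals $\lambda^\top h+\lambda^\top(WL(\xi)+V\eta(\xi)-h)$. Hence

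$$x_u(\xi)\pm z_u(\xi)=\sum_j\lambda_j^\pm(u)^\top f_j(\xi),$$

where the sum has at most $J':=J+1$ terms, and $\lambda_j^\pm(u)$ and $f_j(\xi)$ lie in the same second-order cone. We regard a half-line as a one-dimensional cone of this kind.

We may assume that $\mathbb Ef_j=\mathrm e_1$, the axis of the cone. To see this, delete the terms with $f_j=0$. If $\mathbb Ef_j$ is a nonzero boundary point, all values of $f_j$ lie on one ray, and the cone can be replaced by a half-line. If $\mathbb Ef_j$ is an interior point, apply a cone automorphism that maps it to $\mathrm e_1$, and apply the inverse transpose to $\lambda_j^\pm$.

Taking expectations now gives $\sum_j(\lambda_{j,1}^++\lambda_{j,1}^-)\le2U$. The vectors $\nu_j:=\lambda_j^+-\lambda_j^-$ therefore satisfy

$$2z_u(\xi)=\sum_j\nu_j(u)^\top f_j(\xi),\qquad\sum_j|\nu_j(u)|_2\le2\sqrt2\,U.$$

The event $\Omega:=\{\sum_jf_{j,1}\le2J'\}$ has probability at least $1/2$. Since $\mathbb E_uz_u(\xi)^2=1$ for every $\xi$,

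$$1\le\mathbb E_u\mathbb E(2z_u^2\mathbf 1_\Omega)\le\frac1{\sqrt k}\sum_j\big|\mathbb E_u(\nu_ju^\top)\big|_2\,\big|\mathbb E(\mathbf 1_\Omega f_j\xi^\top)\big|_2.\tag{5}$$

Put $\kappa:=\log(2J'^2)\ge2$, and let $\kappa'$ be its conjugate exponent. For vector-valued functions, we take $L^q$ norms of the Euclidean length. Khintchine's inequality $\|a^\top\xi\|_\kappa\le\sqrt\kappa\,|a|_2$ and the triangle inequality in $L^{\kappa/2}$ give $\|Q\xi\|_\kappa\le\sqrt\kappa\,|Q|_2$ for every matrix $Q$. By Hölder's inequality, every vector-valued $F$ satisfies

$$|\mathbb E(F\xi^\top)|_2=\max_{|Q|_2=1}\mathbb E(F^\top Q\xi)\le\sqrt\kappa\,\|F\|_{\kappa'}.$$

From $|f_j|_2\le\sqrt2f_{j,1}$, $\mathbb Ef_{j,1}=1$ and the definition of $\Omega$, we get $\|\mathbf 1_\Omega f_j\|_{\kappa'}\le\sqrt2(2J')^{1/\kappa}$. Moreover,

$$\sum_j\|\nu_j\|_{\kappa'}\le J'^{1/\kappa}\Big(\mathbb E_u\sum_j|\nu_j|_2^{\kappa'}\Big)^{1/\kappa'}\le2\sqrt2\,UJ'^{1/\kappa}.$$

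Substituting into (5) yields $\sqrt k\le4\kappa U(2J'^2)^{1/\kappa}=4e\kappa U$. ∎

Affine rules give the bound $\sqrt k$ for $\mathcal A_u$, although the optimal value is at most $1$. In the worst case over $u$, reformulations of polynomial size covered by Theorem 6.3 improve on affine rules by only a factor $O(\log k)$. In contrast, $\mathcal{UB}_d$ attains any fixed accuracy at a level independent of $k$.

## 7 Example: Problems with Soft Constraints

We close with a class of problems for which (B) holds automatically. Consider

$$\text{minimize }\ \mathbb E\Big(c^\top x+\sum_i\max\{(Ax-b)_i,0\}\Big)\quad\text{subject to }\ x\text{ adapted},\ \ x\in[-1,1]^n\ \text{ a.s.}\tag{6}$$

Other ranges and penalty weights can be absorbed by scaling. We write (6) in the form $\mathcal{MSP}$ with additional decisions $w$ and the constraints $Ax-w\le b$, $-w\le0$ and $\pm x_j\le1$. Let

$$\Gamma:=\sum_i\|b_i\|_\infty+\sum_j\|c_j\|_\infty+\sum_{i,j}|A_{ij}|.$$

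**Corollary 7.1** *Assume (M1), (M2) and $\operatorname{conv}\Xi_l=[-1,1]^p$ for all $l$. Then (6) satisfies (B) with explicit constants. If (2) holds with $\tau=\delta=\varepsilon$, then $V_d^+-V_d^-\le16\varepsilon\Gamma$. Interpolating any feasible point of the primal semidefinite program and clipping its $x$-part to $[-1,1]^n$ yields a feasible policy for (6) of no greater cost.*

**Proof** The function $\mathbb E(c^\top x+y^\top(Ax-b))$ is continuous and affine in each of $x$ and $y$. The adapted functions with values in $[-1,1]^n$ and $[0,1]^m$ form weakly compact convex subsets of $L^2$. The minimax theorem therefore provides a saddle point $(x^\star,y^\star)$.

Set $w_i^\star:=\max\{(Ax^\star-b)_i,0\}$, which is at most $\lambda_i:=\|b_i\|_\infty+\sum_j|A_{ij}|$. Use $y_i^\star$ and $1-y_i^\star$ as multipliers for the two constraints containing $w_i$. For $x_j\le1$ and $-x_j\le1$, use the negative and positive parts of $(c+A^*y^\star)_j$, respectively. These are at most $\gamma_j:=\|c_j\|_\infty+\sum_i|A_{ij}|$. Both solutions are feasible, and both objective values equal the saddle value. This proves (B).

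The support assumption gives $\sigma(f)\le\|f\|_\infty$ for affine $f$. Hence $\Gamma_1\le\Gamma$ and $\Gamma_2=3\sum_i\lambda_i+4\sum_j\gamma_j\le7\Gamma$, and Theorem 5.4 bounds the gap.

Finally, the integrand in (6) is $\gamma_j$-Lipschitz in $x_j$. The penalized formulation charges at least this integrand plus $\gamma_j$ per unit by which $x_j$ leaves $[-1,1]$. Clipping therefore does not increase the cost. ∎

The clipped policies are analogous to the deflected rules of [6]. They need not lie in the span of $L_d$, so there is no conflict with Theorem 6.2.

**Example 7.2** Consider a production plan for $P$ products over $T$ periods, with bounded production and stock levels, penalized shortfalls in the stock balances, and penalized overtime on a shared capacity of order $P$. Let prices and demands be uniformly bounded affine functions of independent factors as in Corollary 7.1, and let the penalties be bounded. After scaling, $A$ has $O(TP)$ bounded nonzero entries and $\Gamma=O(TP)$. The gap per product and period is then $O(d^{-1}\log^4d)$, uniformly in the horizon and in the numbers of products and factors.
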